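# Bandit Search in Smooth Trees with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Coquelin and Munos proved that, on a smooth tree of depth $D$, their algorithm BAST has bounded total regret with high probability. BAST stores statistics for every node it explores. We extend their theorem to algorithms that keep only $O(M)$ words of memory, for any $M$. For $M=2^D$ we obtain a sharper form of their bound. For a fixed confidence level and a unique optimal leaf, a *constant* number of words already achieves their bound, up to a constant factor. In general, limited memory multiplies our bound by a factor of order $\log(2^D/M)/\log\log(2^D/M)$, and a lower bound for arbitrary algorithms shows that this factor cannot be improved. Finally, we show that there is no such price in expectation: a constant number of words gives the same order of gap-dependent expected regret as the usual algorithms. For ordinary multi-armed bandits, this disproves a conjecture of Liau, Price, Song and Yang.

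## 1 Introduction

Bandit methods for tree search, such as UCT [8] and BAST [5], attach a counter and an empirical mean to every node they meet. On a huge tree, the size of this table limits the search. We ask how much of the table the regret guarantee needs.

We use the setting of [5]. A binary tree of depth $D\ge1$ has $N=2^{D+1}-1$ nodes. At round $t$ the algorithm plays a leaf $I_t$ and receives an independent reward in $[0,1]$ with unknown mean $\mu_{I_t}$. The value $\mu_v$ of a node is the largest mean among its leaves, $\mu^*$ is the value of the root, and $\Delta_v=\mu^*-\mu_v$ is the *gap* of $v$. The pseudo-regret is $\bar R_n=\sum_{t\le n}\Delta_{I_t}$.

Smoothness is described by known parameters $\delta>0$ and $\gamma\in(0,1)$. We put $c=\log 2/\log(1/\gamma)$.

**Assumption $A^*$.** There is an optimal leaf $i^*$ such that, for each $d<D$, all leaves below its ancestor of depth $d$ have gap at most $\delta\gamma^d$.

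**Assumption $A_\eta$.** If a node $v$ of depth $d<D$ has $\Delta_v\le\eta$, then $\mu_v-\mu_i\le\delta\gamma^d$ for all leaves $i$ below $v$.

The second assumption implies the first. Let $J_\eta$ be the set of leaves with gap at most $\eta$. The main result of Coquelin and Munos [5, Theorem 4] states that under $A_\eta$, with probability at least $1-\beta$, BAST satisfies for all $n$

$$\bar R_n\le\sum_{i\in J_\eta,\,\Delta_i>0}\frac6{\Delta_i}\log\frac{4N}{\Delta_i^2\beta}+\frac{54(3\delta)^c}{\eta^{2+c}}\log\frac{4N}{\eta^2\beta}.\tag{1}$$

Later analyses count near-optimal cells at each scale [4, 7, 12], and some assume smoothness only around an optimum [13]. We adopt both ideas. These works do not restrict memory.

With constant memory, the closest result is due to Liau, Price, Song and Yang [10]. For unstructured arms with smallest positive gap $\Delta$, they obtain expected regret $O(\sum_i\Delta_i^{-1}\log(2\Delta_i/\Delta)\log n)$. They also give a variant that saves an iterated logarithm in the extra factor, and conjecture that a factor of that order is unavoidable. For Lipschitz bandits, Zhu and Huang [14] attain the zooming-dimension rate with $O(\log n)$ bits, and Lyu and Huang [11] study minimax trade-offs between memory and batches. Those rates grow polynomially in $n$.

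Section 2 gives a lower bound for all algorithms with bounded memory. Section 3 analyzes a single traversal of the tree, called a *sweep*. Section 4 chains sweeps to prove our main result, Theorem 2, which extends (1) to every memory size. Section 5 treats expected regret and removes the extra factor of [10].

**Preliminaries and additional notations.** An algorithm *uses $S$ bits* if it carries one of at most $2^S$ states from each round to the next. It may also use the round number and fresh random bits. At round $n$, a *word* has $O(D+\log n)$ bits. Replacing a reward $x$ by a Bernoulli variable of mean $x$ preserves all means, so we take rewards to be binary. The letter $C$ denotes constants that depend only on $\gamma$.

Let $\varepsilon_k=2^{-k}$. Let $d(k)$ be the least $d\ge 0$ with $\delta\gamma^d\le\varepsilon_k$, capped at $D$. A *cell of level $k$* is a node of depth $d(k)$, labelled with $k$. Its children are the cells of level $k+1$ that it contains, and there are at most $B=2^{\lceil c\rceil}$ of them. We put $A=8B$.

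For $\theta\ge0$, call a cell *clean* if all its leaves have gap at most $\theta$, and *mixed* otherwise. Define

$$\nu_k=\#\{\text{mixed cells }v\text{ of level }k:\ \Delta_v\le\varepsilon_k\},\qquad H(\theta)=\sum_{k\ge0}2^k\nu_k .$$

A leaf is *costly* if its gap exceeds $2\theta$. The *cost* of a set of rounds is the sum of the gaps of the costly leaves played in them. Thus $\bar R_n$ is at most $2\theta n$ plus the cost.

Let $n^*$ be the number of leaves with gap at most $\theta$, and let $\Delta$ be the smallest gap of a costly leaf. We may assume that a costly leaf exists, since otherwise the cost is zero. Then $\nu_k\ge1$ whenever $\varepsilon_k\ge\Delta$, so $H=H(\theta)$ satisfies

$$H\ge\max\{1,\ 1/(2\Delta)\}.\tag{2}$$

Sections 2 and 4 use $\theta=0$, in which case $n^*$ is the number of optimal leaves. The algorithms never use $\theta$.

The tree is *flat* if $\delta\gamma^{D-1}>1$. The assumptions are then vacuous, every cell is a leaf, and $H(0)$ is within a factor 2 of $\sum_{\Delta_i>0}1/\Delta_i$.

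We will use Hoeffding's inequality in the following form.

**Proposition 1.** *The average of $\ell4^j$ fresh rewards of a leaf exceeds its mean by $x\varepsilon_j$ or more with probability at most $e^{-2\ell x^2}$. The same bound holds for downward deviations.*

## 2 Regret lower bound for bounded memory

An algorithm must re-examine the good leaves at finer and finer precision. If it cannot remember where they are, it has to find them again each time among the bad ones. The proof below combines layered instances, as in the conjecture of [10] and the streaming lower bound of [2], with a union bound over memory states in the manner of [3].

**Theorem 1.** *There are absolute constants $c_0,X_0>0$ with the following property. Consider a flat tree, and let $S\ge1$, $X=2^D/S\ge X_0$ and $1/X\le\beta\le10^{-6}$. Suppose an algorithm uses $S$ bits during the first $n=4^D$ rounds and satisfies*

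$$\mathbb P\big(\bar R_n\le yH\log(1/\beta)\big)\ge1-\beta$$

*on every Bernoulli instance with $n^*=1$ and $\Delta\ge2^{-D}$. Then $y\ge c_0\log X/\log\log X$.*

*Proof.* All $o(\cdot)$ terms are uniform as $X\to\infty$. Put

$$K=2^D,\quad \ell=\log\tfrac1\beta,\quad s=\big\lfloor\tfrac14\log_2\tfrac1\beta\big\rfloor,\quad \rho=(\log X)^{-4},\quad P=\Big\lfloor\frac{\log X}{8\log\log X}\Big\rfloor .$$

Then $\ell/4\le s\le\ell\le\log X$, and $a_p:=\rho^p\ge X^{-1/2}$ for $1\le p\le P$. It suffices to reach a contradiction when $y=P/25600$.

*The instances.* One fixed leaf has mean $1/2$. Every other leaf independently has *type $p$*, with mean $1/2-a_p$, with probability $\pi_p=a_p/P$. With the remaining probability it is *null*, with mean $0$.

Call the instance *typical* if, for every $p$, the number of leaves of type $p$ lies in $[0.9K\pi_p,1.1K\pi_p]$. Since $K\pi_p\ge X^{1/2}/P$, this has probability $1-o(1)$.

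A typical instance has $\sum_i1/\Delta_i\le3.1K$. Raising one leaf of type $p$ to mean $1/2+a_p$ increases this sum by at most $1/a_p$. Before and after the change we have $H\le8K$, so the regret is at most $R:=8y\ell K$ with probability at least $1-\beta$.

*A window with few null plays.* Let $t_0=0$ and $t_p=\lceil3R/a_p\rceil$. For large $X$ we have $t_P\le K^2$. Window $p$ consists of the rounds in $(t_{p-1},t_p]$.

If the regret is at most $R$, null leaves are played at most $2R$ times. At least three quarters of the windows then contain at most $8R/P\le sK/100$ null plays. By averaging, some window $p$ has this property with probability at least $1/2$ under the random instance. Fix this $p$.

Generate the rewards of window $p$ from a fresh sequence for each leaf. A leaf is *silent* if its sequence begins with $s$ zeros. A leaf of type $p$ is silent with probability $q\ge2^{-s}\ge\beta^{1/4}$. Put

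$$w=K\pi_pq\ge SX^{1/4}/P,\qquad u=a_p^{-2}/34\ge s.$$

The number of leaves played more than $u$ times before the window is at most

$$t_{p-1}/u=O(y\ell P\rho)\,K\pi_p=o(K\pi_p).$$

Given the instance, silence is independent of the past. Hence, with probability $1-o(1)$, at least $w/2$ leaves of type $p$ are silent and were played at most $u$ times before the window.

*Many of these leaves are missed.* Say that a silent leaf is *probed* when it is played for the $(s+1)$-th time in the window.

Fix a memory state, and run the algorithm through the window from that state. Condition on the first $s$ entries of all the sequences. The types remain independent, and a silent leaf has type $p$ with probability at most $2\pi_pq$, because null leaves are always silent. Nothing more is learned about a silent leaf until it is probed.

The number of leaves of type $p$ among the first $K/50$ probes is therefore dominated by a binomial variable of mean at most $w/25$. It reaches $w/4$ with probability at most $(4e/25)^{w/4}\le2^{-w/4}$. Since $2^{S-w/4}=o(1)$, with probability $1-o(1)$ it is below $w/4$ for all starting states, including the actual one.

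If the instance is typical and the window contains at most $sK/100$ null plays, then at most $K/100$ null leaves and $o(K)$ other leaves are probed. So there are at most $K/50$ probes in all.

Let $E_i$ be the event that leaf $i$ is played at most $2u$ times up to round $t_p$. We have shown that, with probability at least $1/3$, the instance is typical and $E_i$ holds for at least $w/4$ leaves of type $p$. The expected number of leaves of that type is at most $K\pi_p$. Hence some typical instance $\mu$ has a leaf $i$ of type $p$ with $\mathbb P_\mu(E_i)\ge q/12$.

*Change of measure.* Obtain $\mu'$ from $\mu$ by raising the mean of $i$ to $1/2+a_p$. Among the rewards of $i$, the event $E_i$ depends only on the first $\lfloor2u\rfloor$. The $\chi^2$ divergence between the two laws of one reward is at most $17a_p^2$. By Cauchy–Schwarz,

$$\mathbb P_{\mu'}(E_i)\ge\frac{\mathbb P_\mu(E_i)^2}{(1+17a_p^2)^{2u}}\ge\frac{q^2}{144e}\ge\frac{\sqrt\beta}{400}>\beta .$$

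On $E_i$, the regret under $\mu'$ is at least $a_p(t_p-2u)>R$. This is a contradiction. □

## 3 Sweeping the tree

We replace the table of node statistics by a single number $m$, a lower estimate of $\mu^*$. A sweep cuts branches by comparing them with $m$, and then improves $m$.

Repeated passes at increasing precision come from [10], and their depth-first form from [14]. Letting leaves challenge a champion with growing sample sizes comes from [1, 6]. What matters here is that the tests use a low confidence level, with no union bound over the nodes.

To *sample* a cell $v$ means to play its leftmost leaf. We write $g_v\ge\Delta_v$ for the gap of that leaf. Every average below uses fresh rewards.

---

**Algorithm 1** A sweep to level $k$, with reference $m$ and integer parameters $\ell,\lambda,M$

Set $z\leftarrow m$ and $f\leftarrow0$. There is no champion yet.

Traverse depth first the starting cells and their descendants, down to level $k$. At a cell $v$ of level $p$:

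1. **Test.** For $j=0,\dots,p$, sample $v$ exactly $\ell4^j$ times. As soon as an average is below $m-2\varepsilon_j$, reject $v$ and skip its descendants.
2. If $v$ passes the test and $p=k$, call it a *finalist* and do the following.
   - Increase $f$ by one. Record $v$ if $f\le2M$.
   - **Screen.** Sample $v$ exactly $\ell4^k$ times.
   - **Measure.** If the screening average exceeds $z+3\varepsilon_k$, sample $v$ another $(\ell+\lceil\log f\rceil)4^k$ times. If the new average exceeds $z$, it replaces $z$ and the sampled leaf becomes the champion.

**Close.** If there is a champion, play it $\lambda4^k$ times and set $m\leftarrow\max\{m,\text{average}-\varepsilon_k\}$.

---

The traversal needs no stack, because the next cell can be computed from the address and level of the current one. Each average is stored as two integers.

For a nonnegative random variable $Y$, write

$$Y\preceq y\quad\text{if}\quad\mathbb E(Y-y)_+\le e^{-\ell}y .$$

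Such bounds can be added, and they remain true when $y$ is increased. They imply, for any event $E$,

$$\mathbb EY\le2y,\qquad\mathbb P(Y>2y)\le e^{-\ell},\qquad\mathbb E[Y\mathbf 1_E]\le(\mathbb P(E)+e^{-\ell})\,y.\tag{3}$$

They can also be multiplied, in the following sense. Suppose $V\preceq v$ tests are run, and the cost of each is $\preceq y$ conditionally on its past. The total cost exceeds $vy$ by at most $(V-v)_+y$ plus the individual excesses, and these have total expectation at most $3e^{-\ell}vy$. So the total cost is $\preceq4vy$.

We also use the smoothed weights $W_j=2^j\sum_{q\le j}4^{q-j}\nu_q$. They satisfy

$$\sum_jW_j=2H,\qquad 2^j\nu_j\le W_j\le2^{j+D+1}.\tag{4}$$

**Lemma 1.** *Assume $A^*$ and condition on the past. Let $k\ge1$ and $0\le h\le k$, and suppose that $0\le\mu^*-m\le\varepsilon_h$ and $e^\ell\ge D(k+2)^2$. Consider one of two kinds of sweep.*

- *A full sweep starts from all cells of level $0$. Put $T=\sum_{j<h}W_j$.*
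- *A short sweep starts from a list of cells of a common level in $[h,k)$, of which one contains $i^*$ and $F$ are mixed. Put $T=4^k\varepsilon_hF$.*

*Then the following hold.*

*(a) With probability at least $1-e^{-\ell}$ the sweep succeeds. This means that some finalist contains $i^*$, and that either the final champion has gap at most $6\varepsilon_k$, or there is no champion and $\mu^*-m\le5\varepsilon_k$.*

*(b) The sum $Z$ of $\max\{1,g_v/\varepsilon_h\}$ over mixed finalists satisfies $Z\preceq CB^{k-h}\varepsilon_hW_h$.*

*(c) The cost before the closing step is at most $Y+8\cdot2^k(\log n^*)\mathbf 1\{\Delta\le6\varepsilon_k\}$, where*

$$Y\preceq C\ell\,\big(T+A^{k-h}W_h\big).$$

*Proof.* Write $\varepsilon=\varepsilon_k$. Call a finalist *lucky* if its screening average, and its measurement if one is taken, are within $\varepsilon$ of their mean. Conditionally on the past, a finalist is unlucky with probability at most $4e^{-2\ell}$. Two facts follow from the rules.

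- (F1) After a lucky finalist $v$ has been treated, $z\ge\mu^*-g_v-4\varepsilon$.
- (F2) If a lucky finalist $v$ is measured, then $\mu^*-g_v>z+2\varepsilon$ beforehand, and $z$ increases by more than $\varepsilon$.

*Part (a).* By $A^*$, the cell of level $p$ containing $i^*$ has $g_v\le\varepsilon_p$. Since $m\le\mu^*$, each stage of its test rejects it with probability at most $e^{-2\ell}$.

Consider the event that no cell containing $i^*$ is rejected, and that the screening of the last such cell and all measurements in the sweep are accurate to $\varepsilon$. Its complement has probability at most

$$\Big(\tfrac12(k+1)(k+2)+2+2\sum_{f\ge1}f^{-2}\Big)e^{-2\ell}\le(k+2)^2e^{-2\ell}\le e^{-\ell}.$$

On this event, (F1) shows that the final $z$ is at least $\mu^*-5\varepsilon$. This $z$ is either $m$ or the measurement of the champion, which proves (a).

*Part (b).* Suppose $g_v=x\varepsilon_{j\wedge h}$ with $x>4$. The threshold of stage $j$ is at least $\mu^*-3\varepsilon_{j\wedge h}$. So $v$ survives that stage with probability at most

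$$e^{-2\ell(x-3)^2}\le Ce^{-\ell}x^{-1-\log_2(4B)}.\tag{5}$$

Fix a level $p$ and put $h'=p\wedge h$. Let $Z_p$ be the sum of $\max\{1,g_v/\varepsilon_{h'}\}$ over the mixed cells of level $p$ that are tested and pass.

For a mixed cell $v$ of level $p$, let $q\le h'$ be the largest index with $\Delta_v\le\varepsilon_q$. Its ancestor of level $q$ is counted in $\nu_q$, so at most $B^{p-q}\nu_q$ cells have index $q$. Moreover, $x=g_v/\varepsilon_{h'}$ satisfies $\max\{1,x\}\ge2^{h'-q-1}$.

The contribution of $v$ to $Z_p$ is therefore $\preceq C(4B)^{q-h'}$. For $x\le4$ this bound is deterministic, and for $x>4$ it follows from (5) with $j=p$. Summing over cells gives

$$Z_p\preceq C\sum_{q\le h'}B^{p-q}\nu_q(4B)^{q-h'}=CB^{p-h'}\varepsilon_{h'}W_{h'}.\tag{6}$$

The case $p=k$ is (b).

*Part (c): the tests.* Clean cells cost nothing, and stage $0$ of any test costs at most $\ell$. Stage $j+1$ costs at most $\ell4^{j+1}g_v$ and is run only if stage $j$ is survived. Its cost is thus $\preceq C\ell4^j\varepsilon_{j\wedge h}$, directly if $g_v\le4\varepsilon_{j\wedge h}$ and by (5) otherwise. So one test at level $p$ has cost $\preceq C\ell4^p\varepsilon_{p\wedge h}$.

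The starting cells contribute $\preceq C\ell W_0$ in a full sweep and $\preceq C\ell T$ in a short one. At any later level $p$, at most $BZ_{p-1}$ mixed cells are tested. By (6) and the product rule, their total cost is

$$\preceq C\ell W_{p-1}\ \text{ if }p\le h,\qquad\preceq C\ell(4B)^{p-h}W_h\ \text{ if }p>h.$$

These bounds add up to at most $C\ell(T+A^{k-h}W_h)$.

*Part (c): screenings and measurements.* Let $f_v$ be the rank of the finalist $v$. These steps cost at most

$$(2\ell+1)4^k\varepsilon_hZ+4^k\sum_v g_v\log f_v,$$

where the sum runs over measured finalists whose sampled leaf is costly. Part (b) bounds the first term as required. We split the sum into three parts.

*Unlucky finalists.* Here we use $\log f_v\le D\le e^\ell$. This part of the sum has expectation at most $4e^{-\ell}\varepsilon_h\mathbb EZ$.

*Lucky finalists that precede every lucky clean finalist.* By (F2) there are at most $2^{k-h}$ of these, and each has $g_v<\varepsilon_h$. If one exists, then $\Delta<\varepsilon_h$, so $\varepsilon_hW_h\ge\nu_h\ge1$.

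Let $U$ be the number of clean finalists that precede every lucky clean finalist. Then $\mathbb P(U\ge u)\le(4e^{-2\ell})^u$, and $e^\ell\ge9$ gives $\mathbb EU\le e^{-\ell}$. Since $\log f_v\le Z+U$, this part is at most

$$2^{k-h}\varepsilon_h\,(Z+U\varepsilon_hW_h).$$

*The remaining lucky finalists.* By (F1), $z\ge\mu^*-\theta-4\varepsilon$ when they are met. By (F2), there are at most two of them, and each satisfies $2\theta<g_v<\theta+2\varepsilon$. Hence $\Delta\le g_v<4\varepsilon$. Also $f_v\le n^*+Z$, because clean finalists contain disjoint sets of leaves of gap at most $\theta$. This part is at most

$$8\varepsilon(\log n^*+Z)\mathbf 1\{\Delta<4\varepsilon\}.$$

Multiply the three parts by $4^k$ and apply (b). Apart from the term in $\log n^*$, the result is $\preceq C(8B)^{k-h}W_h$. □

## 4 Sweep Algorithm for Smooth Trees

We now chain sweeps, gaining $b$ levels each time. A larger $b$ reduces the number of times a bad branch is revisited, but each sweep then works with a less accurate reference. For $x\ge2$, define

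$$b(x)=\max\Big\{1,\Big\lfloor\frac{\log x}{2\log A}\Big\rfloor\Big\},\qquad\text{so that}\quad A^{b(x)}\le A\sqrt x,\quad b(x)\ge\frac{\log x}{4\log A}.\tag{7}$$

---

**Algorithm 2** Sweep Algorithm for Smooth Trees, with parameters $M,b,\beta,(\lambda_s)$

Set $m\leftarrow0$. For $s=1,2,\dots$, run Algorithm 1 with $\lambda_s$ and

$$k_s=sb,\qquad\ell_s=\big\lceil\log\big(4D(k_s+2)^2/\beta\big)\big\rceil.$$

If the preceding sweep had between $1$ and $2M$ finalists, start from those finalists. Otherwise start from all cells of level $0$, which need not be stored.

---

The algorithm keeps two lists of at most $2M$ cells and a constant number of other words.

Put $h_s=\max\{0,(s-1)b-3\}$. Then $k_s-h_s\le b+3$ and $s\le h_s+4$, and the sequence $(h_s)$ takes each value at most four times.

Call a closing step *accurate* if its average is within $\varepsilon_k$ of its mean, or if there is no champion. As long as all closing steps are accurate, $m\le\mu^*$. If in addition sweep $s$ succeeds, it leaves $\mu^*-m\le\min\{1,8\varepsilon_{k_s}\}$. Since $m$ never decreases, from then on

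$$\mu^*-m\le\varepsilon_{h_{s+1}}.\tag{8}$$

**Theorem 2.** *Assume $A^*$, and let $\beta\in(0,1)$ and $n^*\le M\le2^D$. Put*

$$r=\log_2\frac{2^D}M,\qquad Q=\frac{r+2}{\log(r+2)},\qquad L=\log\frac{2D\log(4H)}\beta .$$

*Algorithm 2 with $b=b(r+2)$ and $\lambda_s=\ell_s$ uses $O(M)$ words. With probability at least $1-\beta$, it satisfies for all $n\ge1$*

$$\bar R_n\le C\Big(QLH+\frac{\log n^*}\Delta\Big).$$

*Proof.* Call sweep $s$ *good* if it succeeds, its closing step is accurate, and $Z$ and $Y$ are at most twice their bounds in Lemma 1 with $h=h_s$.

If all earlier sweeps are good, (8) shows that the lemma applies to sweep $s$. By (3) and Proposition 1, that sweep is then good except with probability $4e^{-\ell_s}\le\beta/(s+2)^2$. So all sweeps are good with probability at least $1-\beta$, and we work on this event. Note that $\ell_s\le C\log(2Ds/\beta)$.

*Closing steps and the terms in $\log n^*$.* These contribute only when $2^{k_s}\le6/\Delta$. In that case $\ell_s\le CL$ by (2), and the contribution is at most $(6\ell_s+8\log n^*)2^{k_s}$. The total is at most

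$$C(L+\log n^*)/\Delta\le C\big(LH+(\log n^*)/\Delta\big).$$

*The terms $A^{k-h}W_h$, and $T$ for short sweeps.* In a short sweep, $F$ is at most the value of $Z$ in the preceding sweep. Thus $F\le CB^b\varepsilon_{h_{s-1}}W_{h_{s-1}}$, which gives $T\le CA^bW_{h_{s-1}}$. Together these terms contribute at most

$$CA^b\sum_jW_j\log\frac{2D(j+5)}\beta\le CA^b\sum_q2^q\nu_q\log\frac{2D(q+5)}\beta\le CA^bLH.$$

The first inequality sums the geometric weights in the definition of $W_j$. The second holds because $\nu_q>0$ implies $2^q\le H$.

*The term $T$ for full sweeps.* It vanishes for $s=1$. If sweep $s\ge2$ is full, the preceding sweep had more than $2M$ finalists, of which at most $n^*\le M$ were clean. By (4),

$$M\le CB^b\varepsilon_{h_{s-1}}W_{h_{s-1}}\le CB^b2^{-h_{s-1}}H .$$

Hence $h_s\le\log_2(H/M)+Cb$. In particular $s\le\log_2H+C$, so $\ell_s\le CL$.

Write $\log_2^+$ for the positive part of $\log_2$. A given $W_j$ appears in $T$ only when $h_s>j$. The number of full sweeps in which it appears is therefore at most

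$$C+\frac1b\log_2^+\frac H{M2^j}\le C+\frac rb+\log_2^+\frac H{2^{j+D}}.$$

Since $W_j\le2^{j+D+1}$, we have $\sum_jW_j\log_2^+(H/2^{j+D})\le CH$. These terms thus contribute at most $CLH(1+r/b)$.

Finally, $A^b+1+r/b\le CQ$ by (7). □

To compare this result with (1), define

$$U_\eta=\sum_{i\in J_\eta,\,\Delta_i>0}\frac1{\Delta_i}\log\frac N{\Delta_i\beta}+\frac{\delta^c}{\eta^{1+c}}\log\frac N{\eta\beta}.$$

For $\eta\le1$ this is at most the right-hand side of (1), and its second term is smaller by a factor of order $\eta$.

**Corollary 1.** *Assume $A_\eta$ with $0<\eta\le1$. Each of the following holds for all $n$, with probability at least $1-\beta$.*

*(i) With $M=2^D$, we have $\bar R_n\le CU_\eta$.*

*(ii) If the optimal leaf is unique, then with $M=1$, that is, with a constant number of words,*

$$\bar R_n\le C\Big(1+\frac{\log(1/\beta)}{\log(2D)}\Big)U_\eta .$$

*Proof.* Suppose $\varepsilon_k\le\eta/2$. By $A_\eta$, each cell counted in $\nu_k$ contains a leaf $i\in J_\eta$ with $0<\Delta_i\le2\varepsilon_k$. Charge the weight $2^k$ to that leaf. Leaf $i$ is charged at most $4/\Delta_i$ in total.

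If $\delta<\eta/2$, all gaps are at most $\delta$, and the same charging covers the remaining levels. Otherwise, each remaining level has $2^k<2/\eta$ and at most $\min\{2^D,2(2\delta/\eta)^c\}$ cells. In both cases,

$$H\le\sum_{i\in J_\eta,\,\Delta_i>0}\frac4{\Delta_i}+\frac4\eta\min\{2^D,2(2\delta/\eta)^c\}.$$

The right-hand side is a sum of at most $N$ terms $a_i$. By convexity, $(\sum a_i)\log\sum a_i\le\sum a_i\log(Na_i)$. It follows that $H\log(NH/\beta)\le CU_\eta$.

In case (i), we have $Q\le C$ and $L\le C\log(NH/\beta)$, and (2) gives $(\log n^*)/\Delta\le2H\log N$.

In case (ii), we have $Q\le CD/\log(2D)$. Distinguishing whether $\log(4H)\le(2D)^2$ shows that $Q\log\log(4H)\le C\log(NH)$. Therefore

$$QL\le C\Big(1+\frac{\log(1/\beta)}{\log(2D)}\Big)\log(NH),$$

which proves the claim. □

**Remark 1.** *The factor $Q$ cannot be improved in general.* Let $D$ be large and $M\le2^D/D^3$. During the first $4^D$ rounds, $O(M)$ words amount to $S=O(MD)$ bits. Take $S/2^D\le\beta\le1/D$. On the instances of Theorem 1 we have $L=O(\log(1/\beta))$, so Theorem 2 achieves $y=O(Q)$. Theorem 1 forces $y=\Omega(Q)$.

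**Remark 2.** *The dependence on $\beta$ in Corollary 1(ii) is needed.* The corollary recovers (1) in constant memory when $\log(1/\beta)=O(\log D)$. Conversely, take $\delta=2^D$, $\gamma=1/2$, $\eta=1$ and $2^{-D/2}\le\beta\le10^{-6}$. On the instances of Theorem 1, the right-hand side of (1) is $O(DH)$. By that theorem, an algorithm with $2^{D/2}$ bits can attain it only if $\log(1/\beta)=O(\log D)$.

## 5 Expected regret with constant memory

Theorem 1 relies on the requirement that the best leaf be found on time with probability $1-\beta$. In expectation, a sweep may miss that leaf much more often, provided that later sweeps can recover it. We therefore record no finalists, and keep a high confidence level only in the closing step.

**Theorem 3.** *Assume $A^*$. There is an algorithm using a constant number of words such that, for every $n\ge1$ and every $\theta\ge0$,*

$$\mathbb E\bar R_n\le2\theta n+C\,H(\theta)\log(nN).$$

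There is no condition here on the number of optimal leaves.

*Proof.* First suppose that $n$ is known. Run Algorithm 2 with

$$M=0,\qquad\lambda_s=\lambda=\lceil\log(nN)\rceil,\qquad b=b(\lambda),\qquad\beta=1/(A\lambda).$$

Every sweep is full, and $e^{-\ell_s}\le\min\{1/\lambda,\,1/(4A^b)\}$. We must show that the expected cost is at most $C\lambda H$.

Call a sweep *regular* if it starts by round $n$ and all earlier closing steps were accurate. At most $n$ sweeps start by round $n$, so all of them are regular except with probability $2ne^{-2\lambda}\le1/n$. The exceptional event contributes at most $1\le H$ to the expected cost.

As in Theorem 2, the closing steps of successful sweeps and the terms in $\log n^*$ add up to at most $C(\lambda+\log n^*)/\Delta$. This is at most $C\lambda H$, by (2) and $n^*\le N$.

Consider a regular sweep $s$. Let $t-1$ be the last successful sweep before it, with $t=1$ if there is none, and put $u=s-t$. By (8), Lemma 1 applies with $h=h_t$, and $k_s-h\le(u+1)b+3$.

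A successful sweep to level $k$ lasts at least $4^k$ rounds. Hence $t\le t_0:=1+\lambda/b$. Since $D\le C\lambda$, this gives $\ell_s\le C(u+1)\log\lambda$.

If sweep $s$ fails, its closing step costs at most $\lambda4^{k_s}\varepsilon_hZ$. By (3) and parts (a) and (b) of the lemma, the conditional expectation of this contribution is at most

$$C\lambda e^{-\ell_s}(4B)^{k_s-h}W_h\le CA^{k_s-h}W_h.$$

Adding part (c), the cost of sweep $s$ not yet accounted for has conditional expectation at most

$$C(u+1)(\log\lambda)\big(H+A^{(u+1)b}W_{h_t}\big).$$

A given pair $(t,u)$ occurs only if the sweeps $t,\dots,t+u-1$ are all regular and all fail. By part (a), this has probability at most $(4A^b)^{-u}$. Summing over $u\ge0$ and $t\le t_0$, and using (4) and (7), we obtain

$$C(\log\lambda)(t_0+A^b)H\le C(\log\lambda)\Big(\frac\lambda{\log\lambda}+\sqrt\lambda\Big)H\le C\lambda H.$$

If $n$ is unknown, restart the algorithm with horizons $N,N^2,N^4,\dots$ The values of $\lambda$ for the runs started by round $n$ add up to $O(\log(nN))$. □

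**Remark 3.** For flat trees, the proof never uses that the number $K$ of leaves is a power of two. Taking $\theta=0$ gives a $K$-armed bandit algorithm with a constant number of words and

$$\mathbb E\bar R_n=O\Big(\sum_{\Delta_i>0}\frac{\log n}{\Delta_i}\Big)\qquad(n\ge K).$$

For Bernoulli means bounded away from $0$ and $1$, this order is optimal even with unlimited memory [9]. The extra factor conjectured in [10] is therefore unnecessary for expected regret. Theorem 1 shows that a factor of that form is necessary for regret with high probability.

**Remark 4.** Assume $A_\eta$, and suppose that $O(2^{\zeta k})$ cells of level $k$ have $\Delta_v\le\varepsilon_k$. For $0<\theta\le\eta$, every such cell with $\varepsilon_k\le\theta/2$ is clean, so $H(\theta)=O(\theta^{-1-\zeta})$. Optimizing over $\theta$ gives, for large $n$,

$$\mathbb E\bar R_n=O\big(n^{\frac{\zeta+1}{\zeta+2}}(\log nN)^{\frac1{\zeta+2}}\big).$$

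So the same algorithm also attains rates of the kind proved in [4, 7, 14], without knowing $\zeta$.

## 6 Conclusion

The regret guarantee of BAST does not require a table of node statistics. Up to constants depending on $\gamma$, a constant number of words achieves it at any fixed confidence level when the optimal leaf is unique. A constant number of words also achieves its counterpart in expectation, for any number of optimal leaves. At higher confidence levels, $O(M)$ words cost the factor $Q$ of Theorem 2.

Our lower bound matches that factor on flat trees, for the range of $M$ and $\beta$ in Remark 1. We have not determined the price of memory for still smaller $\beta$, or for each individual smooth tree.
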